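\documentclass[aps,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{\bf How far can the choice of graph raise the threshold in $k$-SAT problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Krishnamurthy and Sumedha obtained the complexity $\Sigma$, and from it a threshold $\alpha_s$, by calculating the fraction of literal assignments that are satisfiable on a Bethe lattice. We bound this fraction on every finite hypergraph, with no assumption on degrees, cycles or expansion. For $k$-SAT and $k$-NAE-SAT with $k\ge3$, its logarithm per variable is at most $\Sigma$ plus an explicit remainder. It follows that for $3\le k\le8$ no family of regular hypergraphs stays satisfiable above $\alpha_s$. For large $k$, no family of hypergraphs raises the $k$-NAE-SAT threshold above $\alpha_s+2k^24^{-k}$, and a separate argument shows that none attains $\alpha_s$ in $k$-SAT. We also show that $3$-SAT with random literals is unsatisfiable with high probability above density $4.397$ when the triples of variables are drawn independently from an arbitrary distribution. The main inequality is proved by removing one variable at a time, and uses neither clusters nor interpolation.
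\end{abstract}

\maketitle

A $k$-SAT formula consists of a hypergraph and a literal assignment. The hypergraph $H$ has $N$ boolean variables and $M=\alpha N$ clauses. Each clause contains $k$ distinct variables, and different clauses may contain the same ones. The literal assignment says which of the $kM$ occurrences are negated. A clause is violated in $k$-SAT if all its literals are false, and in $k$-NAE-SAT if they are all equal. We fix $H$ and write $p(H)$ for the fraction of the $2^{kM}$ literal assignments that have a solution. In computer science, a fixed hypergraph with random literals is called a semirandom formula \cite{feige}.

How many clauses can such a formula carry if we are free to design $H$? Let $\alpha^*$ be the supremum of those $\alpha$ for which some sequence of hypergraphs, with $N\to\infty$ and density at least $\alpha$, has $p(H)=e^{-o(N)}$. No choice of geometry has a satisfiability threshold above $\alpha^*$.

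The classical upper bounds on thresholds count solutions. For $3$-SAT, the first moment gives $\alpha^*<5.2$. Counting only solutions that are maximal under single flips \cite{kkks,db} also works on any hypergraph, and gives $\alpha^*<4.77$. This method has been used for non-uniform random formulas as well \cite{friedrich}. Its refinements \cite{dbm,diaz}, which reach $4.4898$, are for uniformly random formulas.

The cavity method with one-step replica symmetry breaking (1-RSB) \cite{mpz} gives sharper values. They become rigorous upper bounds through interpolation \cite{fl,pt,cks}. They are exact for random regular $k$-NAE-SAT at large $k$ \cite{dss}, and for uniformly random $k$-SAT at large $k$ \cite{dss2} and, by a recent preprint, at every $k\ge3$ \cite{av}. All these proofs use the randomness of the hypergraph, and so give no upper bound on $\alpha^*$.

Krishnamurthy and Sumedha \cite{ks} arrived at a 1-RSB expression $\Sigma$ without averaging over graphs. They calculated the fraction of satisfiable literal assignments on trees, removed the surface contribution, and read a negative $\Sigma$ as $N^{-1}\log p$ on a Bethe lattice (see also \cite{rivoire} for this reading of a negative complexity). Since $p(H)$ is defined for every hypergraph, one can ask how much better than the Bethe lattice a hypergraph can do.

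In this paper we show that it can do very little better. We prove an inequality of 1-RSB type for every hypergraph at finite $N$ (Theorem 1) and compare it with $\Sigma$ (Theorem 2). For $3$-SAT this gives $\alpha^*\le4.66$, while $\alpha_s\approx4.55$. For regular hypergraphs with $3\le k\le8$ it excludes every degree that \cite{ks} predicts to be unsatisfiable. For all large $k$ we obtain
\begin{align}
\alpha^*&\le\alpha_s+2k^24^{-k}&&(k\text{-NAE-SAT}),\label{eq:nae}\\
\alpha^*&\le\alpha_s-k^22^{-k}/40&&(k\text{-SAT}).\label{eq:sat}
\end{align}
The second bound needs a separate argument (Theorem 3). It shows that, for large $k$, the $k$-SAT value of \cite{ks} is not the threshold of any family of hypergraphs. Finally we treat clauses drawn independently from an arbitrary distribution (Theorem 4).

{\it \bf The complexity on the Bethe lattice}:
Let $\epsilon$ be the probability that a given assignment violates a clause with random literals. Thus $\epsilon=2^{-k}$ for $k$-SAT and $\epsilon=2^{1-k}$ for $k$-NAE-SAT. We write $D=k\alpha$ for the mean degree and use a parameter $q\in[0,1]$. In the notation of \cite{ks}, $D=d+1$ and $q=2Q$. Put
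\[
L(y)=\log\frac{1-\epsilon y}{1-2\epsilon y},\quad \lambda=L(1),\quad g=e^{-L(q^{k-1})}.
\]
For both problems, the fixed-point equation of \cite{ks} is
\begin{equation}
1-q=\frac{g^{D-1}}{2-g^{D-1}}.\label{eq:fpe}
\end{equation}
At a solution of this equation, their complexity equals
\begin{equation}
\Sigma(\alpha,q)=\log(2-g^D)+\alpha\,[\log(1-\epsilon)+B(q)],\label{eq:sigma}
\end{equation}
where
\[
B(q)=\log\frac{(1-\epsilon q^{k-1})^k}{(1-\epsilon)(1-\epsilon q^k)^{k-1}}.
\]
The threshold $\alpha_s$ is the density at which $\Sigma$, taken at the largest solution of Eq.~\ref{eq:fpe}, turns negative.

For large $k$ the relevant range is $|\alpha-\epsilon^{-1}\log2|\le2$ and $1-2^{-k}\le q\le1$. There $g^{D-1}=(1+o(1))2^{-k}$, and the right side of Eq.~\ref{eq:fpe} has $q$-derivative $O(k^22^{-k})$. So there is exactly one solution in this range, and
\begin{equation}
1-q=(1+o(1))\,2^{-k-1}.\label{eq:s}
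\end{equation}
At this solution $\partial_q\Sigma=0$, $\partial_\alpha\Sigma=-(1+o(1))\epsilon$, and $\Sigma=\log2+\alpha\log(1-\epsilon)-2^{-k-1}+o(\epsilon)$. Hence $\Sigma$ has exactly one zero in the range, at
\begin{equation}
\alpha_s=\frac{\log2}{\epsilon}-\frac{\log2}{2}-\frac{2^{-k-1}}{\epsilon}+o(1).\label{eq:as}
\end{equation}

{\it \bf Removing one variable}:
The induction needs a class of constraints that is closed under fixing a variable. A {\it symmetric constraint} $a$ consists of a fixed set $V_a$ of variables and a random set of forbidden assignments of $V_a$, whose law is unchanged when any one variable is flipped. Every assignment is then forbidden with the same probability $\epsilon_a$. We allow $V_a$ to be empty, in which case the constraint simply fails with probability $\epsilon_a$. Any boolean predicate applied to random literals is a symmetric constraint. Define
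\begin{align*}
\psi(q)&=(1-q)\log(1-q)-(2-q)\log(1-q/2),\\
w_a(u)&=\log(1-\epsilon_a)+(1-u)\log\frac{1-\epsilon_a}{1-2\epsilon_a},
\end{align*}
with $\psi(1)=\log2$.

\medskip\noindent{\bf Theorem 1.} {\it Let $p$ be the probability that finitely many independent symmetric constraints, all with $\epsilon_a<1/2$, have a common solution. For any numbers $q_v\in[0,1]$, one for each variable,}
\begin{equation}
\log p\le\sum_v\psi(q_v)+\sum_aw_a\Big(\prod_{v\in V_a}q_v\Big).\label{eq:main}
\end{equation}

The proof compares the two values of one variable. Splitting the clauses of a variable by their sign is also a step in the deletion estimates of the recent threshold proofs (see \cite{av} and the references there). On a fixed hypergraph the two halves are dependent, and the following lemma controls this dependence.

\medskip\noindent{\bf Lemma.} {\it Let $K_1,\dots,K_n$ be independent random subsets of a finite set, such that each point lies in $K_i$ with probability at most $\epsilon_i<1/2$. Let $S_X$ be the event that some point of $X$ lies in none of the $K_i$. For any two subsets $X$ and $Y$,}
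\[
P(S_X\cap S_Y)\ge P(S_X)P(S_Y)\prod_{i=1}^nc_i,\quad c_i=\frac{1-2\epsilon_i}{(1-\epsilon_i)^2}.
\]

\noindent{\it Proof.} We use induction on $n$. Equality holds for $n=0$. Let $u(X)$ be the probability of $S_X$ when $K_1$ is left out. We may assume $u(X),u(Y)>0$, since otherwise the right side is zero. The random variables
\[
F=\frac{u(X\setminus K_1)}{u(X)},\qquad G=\frac{u(Y\setminus K_1)}{u(Y)}
\]
lie in $[0,1]$, and $P(S_X)=u(X)EF$, $P(S_Y)=u(Y)EG$. If some point of $X$ avoids $K_2,\dots,K_n$, the first such point also avoids $K_1$ with conditional probability at least $1-\epsilon_1$. Thus $EF=1-x$ with $0\le x\le\epsilon_1$, and likewise $EG=1-y$ with $0\le y\le\epsilon_1$. Since $(1-F)(1-G)\ge0$,
\begin{align*}
E[FG]&\ge1-x-y\\
&=EF\,EG\Big(1-\frac{x}{1-x}\,\frac{y}{1-y}\Big)\ge c_1EF\,EG.
\end{align*}
Conditioning on $K_1$ and using the induction hypothesis gives $P(S_X\cap S_Y)\ge u(X)u(Y)E[FG]\prod_{i\ge2}c_i$. The two inequalities prove the lemma. $\square$

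\medskip\noindent{\it Proof of Theorem 1.} We use induction on the number of variables. With no variables, $p=\prod_a(1-\epsilon_a)$ and Eq.~\ref{eq:main} is an equality.

Otherwise pick a variable $v$ and form two smaller systems. In the first, $v$ and all constraints containing it are deleted. In the second, $v$ is set to $0$. Both consist of independent symmetric constraints with unchanged $\epsilon_a$. Call their probabilities of being satisfiable $p_{\rm del}$ and $p_{\rm fix}$. Then $0<p_{\rm fix}\le p_{\rm del}$.

Condition on the constraints that do not contain $v$, and let $X$ be the solution set of the first system. By symmetry, $X\times\{0\}$ and $X\times\{1\}$ have the same conditional probability $f$ of containing a solution of the full system. By the lemma, both contain one with conditional probability at least $Cf^2$, where $C=\prod_{a:\,v\in V_a}c_a$. Hence $p\le E[2f-Cf^2]$.

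Now $Ef=p_{\rm fix}$, and $f$ vanishes outside the event $X\ne\emptyset$, which has probability $p_{\rm del}$. The Cauchy--Schwarz inequality gives $Ef^2\ge p_{\rm fix}^2/p_{\rm del}$. With $z=Cp_{\rm fix}/p_{\rm del}\in(0,1]$, we obtain
\begin{equation}
p\le\frac{p_{\rm del}}{C}\,(2z-z^2).\label{eq:step}
\end{equation}
For $q\in[0,1]$ and $z\in(0,1]$ we have
\begin{equation}
(1-q)\log z+\log(2-z)\le\psi(q).\label{eq:legendre}
\end{equation}
Indeed, this is clear for $q=1$. For $q<1$ the left side is concave in $z$, and it is stationary and equal to $\psi(q)$ when $1-q=z/(2-z)$. Eqs.~\ref{eq:step} and \ref{eq:legendre} give
\[
\log p\le\psi(q_v)+(1-q_v)\log\frac{p_{\rm del}}{C}+q_v\log p_{\rm fix}.
\]
Apply the induction hypothesis to $p_{\rm del}$ and $p_{\rm fix}$. Each other variable, and each constraint not containing $v$, contributes the same term to both. For a constraint containing $v$, let $u$ be the product of the $q$'s of its other variables. Since $-\log c_a=w_a(0)$ and $w_a$ is affine, this constraint contributes
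\[
(1-q_v)w_a(0)+q_vw_a(u)=w_a(q_vu).
\]
This proves Eq.~\ref{eq:main}. $\square$

\medskip
{\it \bf Comparison with the complexity}:
We return to $k$-SAT and $k$-NAE-SAT, with $k\ge3$. Put $b(q)=1-kq^{k-1}+(k-1)q^k$ and
\begin{equation}
\begin{split}
U(\alpha,q)={}&\log\big(2-e^{-D\lambda q^{k-1}}\big)\\
&+\alpha\,[\log(1-\epsilon)+\lambda b(q)].
\end{split}\label{eq:U}
\end{equation}

\noindent{\bf Theorem 2.} {\it Every $k$-uniform hypergraph $H$ with $N$ variables and density $\alpha$ satisfies $\log p(H)\le NU(\alpha,q)$ for all $q\in[0,1]$. If $k\alpha\ge1$ and $q$ solves Eq.~\ref{eq:fpe}, then}
\begin{equation}
\frac{\log p(H)}{N}\le\Sigma(\alpha,q)+7\alpha k^2\epsilon^2(1-q)^2.\label{eq:compare}
\end{equation}

\noindent{\it Proof.} Let $h=D\lambda q^{k-1}$, and define $r\in[0,1]$ by $1-r=e^{-h}/(2-e^{-h})$. The equality case of Eq.~\ref{eq:legendre} gives $\psi(r)=\log(2-e^{-h})-(1-r)h$. Convexity of $r^k$ gives $1-r^k\le b(q)+kq^{k-1}(1-r)$. Take every $q_v$ equal to $r$ in Theorem 1. The terms in $(1-r)h$ cancel, and the first claim follows.

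Now let $q$ solve Eq.~\ref{eq:fpe}, and put $s=1-q$ and $y=q^{k-1}$. We compare $U$ and $\Sigma$ term by term. The function $L$ is convex with $L(0)=0$ and $L'(0)=\epsilon$. So $\epsilon\le\lambda\le L'(1)$, and
\[
0\le\lambda y-L(y)\le(L'(1)-\lambda)(1-y).
\]
The function $h\mapsto\log(2-e^{-h})$ is concave, and its slope at $h=DL(y)$ is $g^D/(2-g^D)\le s$. Since $1-y\le ks$, the first term of $U$ exceeds that of $\Sigma$ by at most $\alpha k^2s^2(L'(1)-\lambda)$.

For the second terms, $b(1)=B(1)=0$ and
\begin{align*}
b'(u)&=-k(k-1)u^{k-2}(1-u),\\
B'(u)&=\frac{\epsilon\,b'(u)}{(1-\epsilon u^{k-1})(1-\epsilon u^k)}.
\end{align*}
Therefore $B(q)\ge\epsilon b(q)$ and $0\le b(q)\le k^2s^2/2$, so that $\alpha(\lambda b-B)\le\alpha k^2s^2(\lambda-\epsilon)$. Adding the two bounds,
\[
U-\Sigma\le\alpha k^2s^2(L'(1)-\epsilon)=\alpha k^2s^2\epsilon^2\frac{3-2\epsilon}{(1-\epsilon)(1-2\epsilon)}.
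\]
The last fraction is below $7$ for $\epsilon\le1/4$. $\square$

\medskip
The function $U$ is concave in $\alpha$ and vanishes at $\alpha=0$. A single pair with $U(\alpha,q)<0$ therefore proves $\alpha^*\le\alpha$. Table~\ref{tab:a} lists such pairs. In each case $D_u$ is at most the first integer above $k\alpha_s$. So for $3\le k\le8$, in both problems, $p(H)$ is exponentially small on every regular hypergraph of degree greater than $k\alpha_s$.

\begin{table}
\caption{At $\alpha=D_u/k$ and the listed $q$, Eq.~\ref{eq:U} is negative. Every hypergraph of mean degree at least $D_u$ therefore has exponentially small $p(H)$. The approximate values of $k\alpha_s$ are recomputed from Eqs.~\ref{eq:fpe} and \ref{eq:sigma}. For $k$-SAT their integer parts agree with those obtained from the table in \cite{ks}.}
\label{tab:a}
\centering
\begin{tabular}{|c|r|r|l|r|r|l|}
\hline
 &\multicolumn{3}{c|}{$k$-NAE-SAT}&\multicolumn{3}{c|}{$k$-SAT}\\ \hline
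$k$&$k\alpha_s$&$D_u$&$q$&$k\alpha_s$&$D_u$&$q$\\ \hline
3&6.74&6.87&0.96&13.65&13.98&0.9\\ \hline
4&19.89&19.97&0.97&40.60&40.72&0.955\\ \hline
5&52.50&52.54&0.983&106.36&106.41&0.98\\ \hline
6&129.50&129.52&0.99&260.84&260.86&0.99\\ \hline
7&306.34&306.35&0.996&614.94&614.96&0.996\\ \hline
8&704.99&705.00&0.998&1412.65&1412.66&0.998\\ \hline
\end{tabular}
\end{table}

The choice $q=1$ is the single-flip bound, and $U(\alpha,1)=\Sigma(\alpha,1)$. We shall need its value at $\alpha_s$ for large $k$. When $q$ moves from the fixed point $1-s$ to $1$, the first term of Eq.~\ref{eq:sigma} rises by $(1+o(1))\alpha\epsilon k^2s^2$, and $\alpha B$ falls by $(\frac12+o(1))\alpha\epsilon k^2s^2$. By Eq.~\ref{eq:s},
\begin{equation}
U(\alpha_s,1)=\Big(\frac{\log2}{8}+o(1)\Big)k^24^{-k}.\label{eq:flip}
\end{equation}
The remainder in Eq.~\ref{eq:compare} at the same density is only $O(k^28^{-k})$.

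{\it \bf $k$-NAE-SAT on an arbitrary hypergraph}:
Let $k$ be large and let $q$ be the fixed point at $\alpha_s$. By Eq.~\ref{eq:s} and the bound on $U-\Sigma$,
\[
U(\alpha_s,q)\le\Big(\frac{7\log2}{4}+o(1)\Big)\epsilon k^24^{-k}.
\]
Also $\partial_\alpha U(\alpha_s,q)=-(1+o(1))\epsilon$. Since $\frac74\log2<2$, concavity makes $U$ negative at $\alpha_s+2k^24^{-k}$. This proves Eq.~\ref{eq:nae}. By Eq.~\ref{eq:flip}, single flips would leave a gap of order $k^22^{-k}$.

In the other direction, Ding, Sly and Sun \cite{dss} proved that for large $k$ a random regular instance of any degree below $k\alpha_s$ is satisfiable with high probability. So for large $k$ the random regular hypergraph has the highest satisfiable degree among all regular hypergraphs, except possibly when an integer lies in the interval $[k\alpha_s,\,k\alpha_s+2k^34^{-k}]$.

{\it \bf $k$-SAT on an arbitrary hypergraph}:
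The same bound holds for $k$-SAT, but here more is true. In $\Sigma$, the imbalance between the positive and negative occurrences of a variable is free to adjust itself, whereas typical literal assignments have typical imbalances. Restricting a first moment to formulas with typical literal counts is an idea of Dubois, Boufkhad and Mandler \cite{dbm}. We carry it out on an arbitrary hypergraph, and find that it gains more than the loss in Eq.~\ref{eq:flip}.

\medskip\noindent{\bf Theorem 3.} {\it For $k$-SAT with $k$ sufficiently large there are $\delta>0$ and $N_0$, depending only on $k$, such that $p(H)\le e^{-\delta N}$ for every $k$-uniform hypergraph with $N\ge N_0$ and density at least $\alpha_0=\alpha_s-k^22^{-k}/40$.}

\medskip
We use two standard inequalities. Let $\mu$ be a product measure, and let $J_v$ be sets of coordinates, with each coordinate in at most $k$ of them. If $f_v\ge0$ depends only on $J_v$, then $E_\mu\prod_vf_v\le\prod_v(E_\mu f_v^k)^{1/k}$ (Finner \cite{finner}). For any probability measure $\nu$, the relative entropies of the marginals satisfy $\sum_v{\rm KL}(\nu_{J_v}\|\mu_{J_v})\le k\,{\rm KL}(\nu\|\mu)$ (Shearer's inequality; see \cite{mt}).

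\medskip\noindent{\it Proof.} Asymptotic notation refers to $k\to\infty$, uniformly in $H$ once $N\ge N_0(k)$. Deleting clauses cannot decrease $p$, so we take $M=\lceil\alpha_0N\rceil$. Then $D\epsilon=(1+o(1))k\log2$ and $e^{-\lambda D}=(1+o(1))\epsilon$. Eq.~\ref{eq:flip} and $\partial_\alpha U=-(1+o(1))\epsilon$ give
\begin{equation}
U(\alpha,1)\le0.112\,k^2\epsilon^2.\label{eq:loss}
\end{equation}

{\it Typical imbalances.} Let $D_v$ be the degree of $v$, and $\Delta_v$ its number of positive minus negative occurrences. Put $W_v=\min(\Delta_v^2,k^2D)$ and $V_0=\{v:|D_v-D|\le D/k\}$. Let $\mathcal T$ be the event
\[
\sum_{v\in V_0}(W_v-D_v)\le N.
\]
For random literals the $W_v$ are independent with means at most $D_v$. By Hoeffding's inequality, $\mathcal T$ fails with probability at most $\exp(-2N/(k^4D^2))$.

{\it Single flips.} Define a measure $\hat P$ by choosing a uniform assignment $x$ and, independently for each clause $a$, a uniform nonempty set $T_a\subseteq V_a$. The literals of $a$ are chosen so that those true under $x$ are the ones in $T_a$. Let $\mathcal L$ be the event that for every $v$ with $x_v=0$ some clause has $T_a=\{v\}$. A solution with the largest number of ones has this property. Summing over $x$,
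\begin{equation}
P({\rm SAT}\cap\mathcal T)\le2^N(1-\epsilon)^Me^{-I},\label{eq:first}
\end{equation}
where $I=-\log\hat P(\mathcal L\cap\mathcal T)$.

For $v\in V_a$, the event $T_a=\{v\}$ has probability $\beta=1/(2^k-1)=1-e^{-\lambda}$. These events are mutually exclusive within a clause and independent across clauses, so their indicators are negatively associated \cite{dr}. Given $x$, the probability of $\mathcal L$ is therefore at most $\prod_{v:\,x_v=0}(1-e^{-\lambda D_v})$. Averaging over $x$,
\begin{equation}
-\log\hat P(\mathcal L)\ge\sum_v\theta(D_v)\ge N\theta(D),\label{eq:na}
\end{equation}
where $\theta(n)=-\log(1-e^{-\lambda n}/2)$ is convex. Since $U(\alpha,1)=\log2+\alpha\log(1-\epsilon)-\theta(D)$, Eqs.~\ref{eq:loss} and \ref{eq:first} reduce the theorem to
\begin{equation}
I\ge N\theta(D)+0.119\,k^2\epsilon^2N.\label{eq:goal}
\end{equation}

Suppose that Eq.~\ref{eq:goal} fails. Then $I=O(\epsilon N)$. For $v\notin V_0$, the value $\theta(D_v)$ lies above the tangent to $\theta$ at $D$ by at least a constant times $\epsilon$. By Eq.~\ref{eq:na} these excesses sum to $O(k^2\epsilon^2N)$, so $|V_0|=(1-o(1))N$. From now on $v$ ranges over $V_0$.

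Up to its sign, $\Delta_v$ is the number of true minus false literals of $v$. Under $\hat P$ this is a sum of $D_v$ independent signs of mean $\beta$. By Hoeffding's inequality $\hat P(W_v\ne\Delta_v^2)\le e^{-k^2/3}$, so $W_v-\Delta_v^2$ has $L^2$ norm $o(1)$. Hence
\[
\hat EW_v=D_v+D_v(D_v-1)\beta^2+o(1).
\]
Let $\nu$ be $\hat P$ conditioned on $\mathcal L\cap\mathcal T$. The definition of $\mathcal T$ gives
\begin{equation}
\sum_v(\hat EW_v-E_\nu W_v)\ge(\log^22-o(1))\,k^2N.\label{eq:shift}
\end{equation}
We show that $\nu$ has too little relative entropy to produce this shift.

{\it Three stages.} Give each clause an independent uniform ordering of its variables, and include these orderings in $\hat P$ and $\nu$. At stage 1, reveal $x$, which of the $T_a$ are singletons, and those singletons. At stage 2, reveal the orderings, and read the truth values in each clause until the second true literal or the end. At stage 3, reveal the rest. Let $\mathcal F_j$ be the information after stage $j$, with $\mathcal F_0$ trivial. Under $\hat P$ the clauses are independent given any $\mathcal F_j$. Given $\mathcal F_2$, the unread truth values are independent and fair.

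The chain rule splits $I={\rm KL}(\nu\|\hat P)$ into nonnegative terms $I_1+I_2+I_3$, one for each stage. The event $\mathcal L$ is decided at stage 1, so $I_1\ge N\theta(D)$ by Eq.~\ref{eq:na}. Therefore
\begin{equation}
I_1=O(\epsilon N),\qquad I_2+I_3\le0.119\,k^2\epsilon^2N.\label{eq:budget}
\end{equation}
Let $Y_v^j=\hat E[W_v|\mathcal F_j]-\hat E[W_v|\mathcal F_{j-1}]$. The left side of Eq.~\ref{eq:shift} is $G_1+G_2+G_3$, where $G_j=-E_\nu\sum_vY_v^j$.

{\it Variances.} Let $m_a$ be the conditional mean, given $\mathcal F_j$, of the truth value $\pm1$ of the literal of $v$ in $a$. For fixed $v$ the $m_a$ are independent and identically distributed, with mean $\beta$ and some variance $\sigma_j^2$. Then $\hat E[\Delta_v^2|\mathcal F_j]=D_v+\sum_{a\ne a'}m_am_{a'}$ has variance
\[
4D_v(D_v-1)^2\beta^2\sigma_j^2+2D_v(D_v-1)\sigma_j^4.
\]
At stage 1, $T_a$ is a singleton with probability $k\beta$, and otherwise $m_a=O(k\epsilon)$. So $\sigma_1^2=O(k\epsilon)$. At stage 2, the mean number of literals read in a clause is at most $4/(1-\epsilon)$, and $m_a=0$ if the literal is unread. So $\sigma_2^2=O(1/k)$. Finally $\sigma_3^2\le1$. Consequently
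\begin{equation}
\begin{gathered}
\hat E(Y_v^1)^2=O(k^4),\qquad\hat E(Y_v^2)^2=O(D^2/k^2),\\
\hat E(Y_v^3)^2\le(2+o(1))D^2.
\end{gathered}\label{eq:var}
\end{equation}
Put $A_j=N^{-1}E_\nu\sum_v\hat E[(Y_v^j)^2|\mathcal F_{j-1}]$. The three bounds in Eq.~\ref{eq:var} also hold for $A_1,A_2,A_3$. This is immediate for $j=1$. For $j=2,3$, the conditional variance depends only on the clauses containing $v$ and is at most $k^4D^2$. By Shearer's and Pinsker's inequalities, the laws of these clauses under $\nu$ and $\hat P$ differ in total variation by $O(\sqrt{k\epsilon})$ on average over $v$. The resulting error is $o(D^2/k^2)$.

{\it The cost of the shift.} We have $Y_v^j\ge-R_j$, with $R_1=2D$ and $R_2=R_3=k^2D$. Put $\kappa_1=\kappa_2=k$ and $\kappa_3=1$. For every $t>0$,
\begin{align*}
G_j&\le\frac{I_j}{t}+\frac1tE_\nu\log\hat E\big[e^{-t\sum_vY_v^j}\big|\mathcal F_{j-1}\big]\\
&\le\frac{I_j}{t}+\frac{1}{\kappa_jt}E_\nu\sum_v\log\hat E\big[e^{-\kappa_jtY_v^j}\big|\mathcal F_{j-1}\big]\\
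&\le\frac{I_j}{t}+\frac{\kappa_jt}{2}\,e^{\kappa_jtR_j}A_jN.
\end{align*}
The first line is the variational inequality for relative entropy. The second is Finner's inequality for $j=1,2$, and conditional independence of the $Y_v^3$ for $j=3$. The third uses $e^u\le1+u+\frac12u^2e^{\max(u,0)}$.

Choose $t=k^{-3/2}\epsilon$ for $j=1$, $t=k^{1/2}\epsilon^2$ for $j=2$, and $t=\epsilon^2/2$ for $j=3$. The exponential factor is $e^{O(\sqrt k)}$ in the first case and $1+o(1)$ in the other two. By Eqs.~\ref{eq:budget} and \ref{eq:var}, $G_1$ and $G_2$ are at most $O(k^{3/2}N)$, and
\[
G_3\le\big(0.238+\tfrac12\log^22+o(1)\big)k^2N.
\]
Since $\frac12\log^22>0.24$, this contradicts Eq.~\ref{eq:shift}. $\square$

\medskip
This proves Eq.~\ref{eq:sat}. In both problems, uniformly random formulas are satisfiable with high probability up to the right side of Eq.~\ref{eq:as}, with some error $o(1)$ \cite{cp1,cp2}. So $\alpha^*=\alpha_s+o(1)$, and neither Eq.~\ref{eq:nae} nor Eq.~\ref{eq:sat} can be lowered by a constant.

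{\it \bf Clauses drawn from an arbitrary distribution}:
When the hypergraph is itself sampled clause by clause, the factor $C$ in Eq.~\ref{eq:step} can be removed.

\medskip\noindent{\bf Theorem 4.} {\it Let $\mu$ be any probability distribution on the $k$-element sets of $N$ variables. Draw $M\ge1$ sets independently from $\mu$ and give them random literals. For every $q\in[0,1]$, the resulting $k$-SAT or $k$-NAE-SAT formula ($k\ge2$) is satisfiable with probability at most}
\begin{equation}
e\sqrt M\;e^{N\psi(q)}\,(1-\epsilon q^k)^M.\label{eq:iid}
\end{equation}

\noindent{\it Proof.} Fix $t>0$ and a large integer $n$. On each $k$-set $J$ place $n$ independent constraints, each of which is a clause with random literals with probability $t\mu(J)/n$ and forbids nothing otherwise. These are symmetric constraints with $\epsilon_a=\epsilon t\mu(J)/n$, and $w_a(q^k)=-\epsilon_aq^k+O(n^{-2})$. Let $n\to\infty$ in Theorem 1. It shows that a formula with a Poisson$(t)$ number of clauses drawn from $\mu$ is satisfiable with probability at most $\exp(N\psi(q)-t\epsilon q^k)$. The number of clauses equals $M$ with probability $e^{-t}t^M/M!$. Divide by this probability, choose $t=M/(1-\epsilon q^k)$, and use $M!\le e\sqrt M(M/e)^M$. $\square$

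\medskip
For $3$-SAT and $q=0.82$ we have $\psi(q)=0.313942\ldots$ and $-\log(1-q^3/8)=0.071411\ldots$. So Eq.~\ref{eq:iid} is exponentially small for $\alpha\ge4.397$, whatever $\mu$ is. This matches the factorized 1-RSB estimate $4.3962$ that Franz {\it et al} \cite{flrz} obtained for the uniform distribution, whose true threshold is $4.2667\ldots$ \cite{av}. For $2$-SAT, the expansion $\psi(q)=q^2/4+O(q^3)$ makes Eq.~\ref{eq:iid} exponentially small at every fixed $\alpha>1$, for a suitable small $q$. This is optimal, since the uniform distribution has threshold $1$ \cite{cr}.

The calculation of \cite{ks} was made on one special graph, but up to a small remainder its answer bounds all graphs. Theorem 1 allows unequal degrees, mixed clause sizes and a separate $q_v$ for each variable, so it can be evaluated directly on the hypergraph of any given instance. We have not removed the remainder in Eq.~\ref{eq:compare}. It remains open whether $p(H)\le e^{N\Sigma}$ holds for every regular hypergraph above $\alpha_s$.

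\end{document}
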